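\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amssymb, amsthm, amsmath, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\FA}{\mathsf{FA}}
\newcommand{\MD}{\mathsf{MD}}
\newcommand{\Det}{\mathsf{D}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\yt}{\tilde{y}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}

\begin{document}

\title{A Short Proof of the Finite-Alphabet Tradeoff Between Communication and Binary State Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In integrated sensing and communication (ISAC), one codeword both carries a message and probes an unknown state. For a fixed binary state, Seo and Lim determined the tradeoff among the rate, the false alarm exponent, and the missed detection exponent. This paper gives a short, self-contained proof of their theorem in its original setting: finite alphabets, a state-dependent communication channel, sensing channels with a common support, and positive exponents. The converse rests on two choices. The state is chosen as a function of the type of the codeword, so that one use of Fano's inequality on the whole code singles out a suitable codeword. The tilting parameter is then chosen so that the given detector's decision is a fair coin toss, which bounds both errors at once. No constant composition subcode, Neyman--Pearson lemma, derivative of a cumulant-generating function, or variational formula is needed. The same coding lemmas give a short proof of Seo and Lim's finite-alphabet theorem for independent and identically distributed (i.i.d.) states.
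\end{abstract}

\section{Introduction}

\subsection{Motivation}
An ISAC transmitter uses the same signal to deliver data and to learn about its surroundings. In the most basic sensing task, a detector decides whether a target is present. Its two possible mistakes usually have different costs, so the system is described by three numbers: the data rate and the exponents of the two detection errors.

Seo and Lim~\cite[Thm.~1]{SeoLim} found the set of achievable triples. Their answer has only two parameters, an input distribution $P$ and a number $u$ that selects a geometric mixture, or tilt, of the two sensing channels. A converse must therefore extract a pair $(P,u)$ from an arbitrary code and an arbitrary detector. In~\cite{SeoLim} and the closely related~\cite{WuJoudeh}, this is done by first reducing the code to one of constant composition and then analyzing an optimal test. These reductions account for much of the length of the proofs. Our purpose is to show that both can be skipped.

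\subsection{Main contribution}
We prove \cite[Thm.~1]{SeoLim} in full, including its explicit likelihood ratio test. As in that theorem, the alphabets are finite, the log-likelihood ratio of the sensing channels is finite, and both exponents are positive. The two parameters are read directly from the given code and detector.
\begin{itemize}
\item \emph{Finding $P$.} Send each codeword through whichever communication channel is worse for its type. The decoder remains reliable, and Fano's inequality shows that some codeword has a type that supports the rate in both states (Lem.~\ref{lem:codeword}).
\item \emph{Finding $u$.} For that codeword, the detector rarely declares $1$ under the tilt $u=0$ and usually does under the tilt $u=1$. In between, there is a tilt under which it declares $1$ with probability exactly $1/2$. Both exponent bounds hold at this tilt (Lem.~\ref{lem:balance}).
\end{itemize}
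Achievability, including the channel coding step, is also proved from scratch. We use only the Markov, Chebyshev, and Fano inequalities, the basic properties of mutual information and divergence~\cite{CoverThomas}, and continuity on a compact set. As a by-product, we obtain the finite-alphabet region for i.i.d.\ states~\cite[Thm.~2]{SeoLim} without analyzing receiver operating characteristic curves. The regions are due to~\cite{SeoLim}; the contribution here is the proof.

\begin{table}[t]
\centering
\caption{Ingredients of proofs of the fixed-state tradeoff}
\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{1.7cm}|p{2.3cm}|p{4.2cm}|p{7.2cm}}
 & Receiver channel & Rate converse & Exponent converse \\
\hline\hline
\cite{SeoLim} & State dependent & Constant composition subcode, then Fano & Neyman--Pearson lemma; a tilt matched to the threshold; two perturbed tilts; data processing and Chebyshev; limit in the perturbation \\
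\hline
\cite{WuJoudeh} & State free & Constant composition subcode, then Fano & Two converse bounds adapted from~\cite{Blahut}; equivalence of the variational and tilted forms of the region \\
\hline
This paper & State dependent & Fano, once, on the whole code & Chebyshev, once, at the tilt that balances the detector \\
\end{tabular}
\end{table}

\subsection{Related works}
The tradeoff between the two exponents of a binary test goes back to Hoeffding~\cite{Hoeffding}. In ISAC with a fixed state, a single worst-case exponent was studied in~\cite{JoudehWillems,Chang}. Two exponents were treated in~\cite{Ahmadipour}, which gives a strong converse for an implicitly described region, and in closed form in~\cite{WuJoudeh,SeoLim}. Wu and Joudeh~\cite{WuJoudeh} allow an input cost but take the communication channel to be state free. A recent quantum counterpart~\cite{Oskouei} also has a state-free receiver channel. Its converse expurgates the code, passes to a constant composition subcode, and applies a known Hoeffding converse to one codeword. Tab.~\ref{tab:compare} compares our converse with the two closest ones. Like~\cite{WuJoudeh,Oskouei}, we examine the detector on one codeword per block length.

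Our detection analysis owes most to Shannon, Gallager, and Berlekamp~\cite[Thm.~5]{SGB}. The change of measure~\eqref{eq:identity} and its combination with Chebyshev's inequality are theirs, and \cite{WuJoudeh} uses the same change of measure for achievability. Their theorem says that, for \emph{every} tilt, \emph{at least one} of two lower bounds holds. The region asks for \emph{one} tilt at which \emph{both} hold. This can be deduced from their theorem by a further continuity argument, but letting the detector choose the tilt gives it at once. We have not seen this choice, or the type-dependent state of Lem.~\ref{lem:codeword}, used for this problem. Both are elementary and may have appeared in other contexts.

The coding step, Lem.~\ref{lem:coding}, is not new. It is a form of the compound channel theorem~\cite{BBT}, proved by threshold decoding~\cite{Shannon57,Loyka} with the pointwise Markov bound of Lomnitz and Feder~\cite{Lomnitz}. For i.i.d.\ states, the reduction to symbolwise rules parallels the one for Bayesian distortion in~\cite{AKWC}.

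\subsection{Organization and notation}
Sec.~\ref{sec:problem} recalls the model. Sec.~\ref{sec:fixed} treats a fixed state, Sec.~\ref{sec:iid} treats i.i.d.\ states, and Sec.~\ref{sec:conclusion} concludes.

Logarithms are natural, and rates and exponents are in nats. The type of $x^n$ is $\pi(x^n)$. We write $I(P,W)$ for the mutual information across a channel $W$ with input distribution $P$, and $P^n$, $W^n$ for $n$-fold products.

\section{Problem Statement}\label{sec:problem}
The model is that of~\cite{SeoLim}. The alphabets $\Xc$, $\tilde{\Yc}$, $\Yc$ are finite. In state $s\in\{0,1\}$, the receiver observes the input through a channel $W_s(\yt|x)$, and the detector observes it through a channel $p_s(y|x)$.

A code of length $n$ and rate $R\ge 0$ has $N=\lceil e^{nR}\rceil$ equally likely messages. It consists of codewords $x^n(1),\dots,x^n(N)$, a decoder that estimates the message $M$ from $\Yt^n$, and a detector that estimates the state from $Y^n$ and the transmitted codeword. None of them is told the state.

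\subsection{Statement for a Fixed State}
Here one state $s$ governs all $n$ channel uses, so the two channels are $W_s^n$ and $p_s^n$. Let $\eps_s$ be the average probability of decoding error in state $s$. For a codeword $x^n$ and the detector's decision $\hat S$, let
\begin{align*}
P_\FA(x^n)=\Pb[\hat S=1\mid X^n=x^n,S=0],\qquad
P_\MD(x^n)=\Pb[\hat S=0\mid X^n=x^n,S=1].
\end{align*}
A tuple $(R,E_\FA,E_\MD)$ is achievable if some sequence of rate-$R$ codes has $\eps_0,\eps_1\to0$ and
\begin{align*}
\liminf_{n\to\infty}\min_m -\frac1n\log P_\FA(x^n(m))\ge E_\FA,\qquad
\liminf_{n\to\infty}\min_m -\frac1n\log P_\MD(x^n(m))\ge E_\MD.
\end{align*}
The closure of the set of achievable tuples is denoted by $\Rc$. Following~\cite{SeoLim}, we consider $E_\FA,E_\MD>0$; if one exponent is zero, a constant decision makes the other infinite.

Seo and Lim assume that $\log(p_1(Y|x)/p_0(Y|x))$ has bounded variance. On finite alphabets, this holds in both states exactly when
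\begin{align}
p_0(\cdot|x)\text{ and }p_1(\cdot|x)\text{ have the same support for every }x. \label{eq:support}
\end{align}
We assume~\eqref{eq:support} for a fixed state, and fix $c>0$ such that $|\log(p_1(y|x)/p_0(y|x))|\le c$ on the common support.

\subsection{Statement for i.i.d.~States}
Here the $i$-th channel use is governed by $S_i$, where $S_1,\dots,S_n$ are i.i.d., independent of $M$, and have a known distribution $p_S$ with $p_S(0),p_S(1)>0$. The receiver thus sees the memoryless channel $W=p_S(0)W_0+p_S(1)W_1$. The detector, which may randomize, forms $\hat S_1,\dots,\hat S_n$ from $Y^n$ and the codeword. Its time-averaged false alarm and detection probabilities are
\begin{align*}
\bar P_\FA(x^n)=\frac1n\sum_{i=1}^n\Pb[\hat S_i=1\mid X^n=x^n,S_i=0],\qquad
\bar P_\Det(x^n)=\frac1n\sum_{i=1}^n\Pb[\hat S_i=1\mid X^n=x^n,S_i=1].
\end{align*}
For $\alpha,\beta\in(0,1)$, a tuple $(R,\alpha,\beta)$ is achievable if some sequence of rate-$R$ codes has vanishing average decoding error and
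\begin{align*}
\limsup_{n\to\infty}\max_m\bar P_\FA(x^n(m))\le\alpha,\qquad
\liminf_{n\to\infty}\min_m\bar P_\Det(x^n(m))\ge\beta.
\end{align*}
The closure of the set of these tuples is denoted by $\Rc_{\rm iid}$.

\section{Tradeoff for a Fixed State}\label{sec:fixed}
For $u\in[0,1]$, define on the common support the tilted channel
\begin{align*}
p_u(y|x)=\frac{p_0(y|x)^{1-u}\,p_1(y|x)^u}{\sum_{y'}p_0(y'|x)^{1-u}\,p_1(y'|x)^u},
\end{align*}
which agrees with $p_0$ and $p_1$ at the endpoints. For a distribution $P$ on $\Xc$ and $s\in\{0,1\}$, put
\begin{align*}
J(P)=\min_{s=0,1}I(P,W_s),\qquad
D_s(P,u)=\sum_xP(x)\,D\big(p_u(\cdot|x)\,\|\,p_s(\cdot|x)\big),
\end{align*}
and $\tau(P,u)=D_0(P,u)-D_1(P,u)$. These functions are continuous on the compact set of pairs $(P,u)$.

\begin{theorem}[{Seo and Lim~\cite[Thm.~1]{SeoLim}}]\label{thm:fixed}
Let the alphabets be finite and assume~\eqref{eq:support}. A tuple with $R\ge0$ and $E_\FA,E_\MD>0$ belongs to $\Rc$ if and only if
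\begin{align}
R\le J(P),\qquad E_\FA\le D_0(P,u),\qquad E_\MD\le D_1(P,u) \label{eq:region}
\end{align}
for some $P$ and some $u\in(0,1)$. Moreover, the exponents $D_0(P,u)$ and $D_1(P,u)$ are attained by the test
\begin{align}
\hat S=1\quad\Longleftrightarrow\quad \frac1n\log\frac{p_1^n(y^n|x^n)}{p_0^n(y^n|x^n)}\ge\tau(P,u). \label{eq:test}
\end{align}
\end{theorem}

\begin{remark}
Assumption~\eqref{eq:support} excludes no channel for which the conclusion is true. Suppose that $p_0(y|x)=0<p_1(y|x)$; the other case is symmetric. Send $x$ repeatedly and declare $1$ exactly when $y$ appears. Then $P_\FA=0$ and $P_\MD=(1-p_1(y|x))^n$, so every $E_\FA$ is achievable at rate zero with a fixed $E_\MD>0$. However, $D_0(P,u)$ is bounded over $P$ and $u\in(0,1)$ wherever it is defined.
\end{remark}

\subsection{Preliminaries}\label{subsec:prelim}
Fix $x^n$ of type $t$. For $u\in[0,1]$, let $\mu_u(y^n)=\prod_ip_u(y_i|x_i)$. These distributions have a common support, on which we define
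\begin{align*}
L=\log\frac{\mu_1}{\mu_0},\qquad Z_u=L-\Ex_{\mu_u}[L].
\end{align*}
Since $\mu_u$ is proportional to $\mu_0e^{uL}$, for $s\in\{0,1\}$ the function $\log(\mu_u/\mu_s)$ equals $(u-s)L$ plus a constant. Its mean under $\mu_u$ is $D(\mu_u\|\mu_s)=nD_s(t,u)$. Hence it equals $nD_s(t,u)+(u-s)Z_u$, that is,
\begin{align}
\mu_s=\mu_u\exp\big(-nD_s(t,u)+(s-u)Z_u\big),\qquad s=0,1. \label{eq:identity}
\end{align}
Dividing the case $s=1$ by the case $s=0$ gives
\begin{align}
L=n\tau(t,u)+Z_u. \label{eq:centered}
\end{align}

\subsection{Achievability Proof}
We first obtain reliable codes whose codewords all have type close to $P$.

\begin{lemma}\label{lem:coding}
Let $P$ be a distribution on $\Xc$, and let $R=0$ or $0<R<J(P)$. There are rate-$R$ codes with $\eps_0+\eps_1\to0$ whose codewords, for $n\ge2$, all lie in
$\Gc_n=\{x^n:\|\pi(x^n)-P\|_\infty\le n^{-1/3}\}$.
\end{lemma}

\begin{proof}
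By Chebyshev's inequality, $P^n(\Gc_n^c)\le\sum_xP(x)n^{-1/3}=n^{-1/3}$. In particular, $\Gc_n$ is nonempty for $n\ge2$, which settles $R=0$.

Otherwise, fix $\gamma$ with $R<\gamma<J(P)$, and let $Q_s$ be the output distribution of $W_s$ under $P$. Say that $x^n$ \emph{fits} $\yt^n$ if
\begin{align*}
W_s^n(\yt^n|x^n)>e^{n\gamma}Q_s^n(\yt^n)\quad\text{for at least one }s\in\{0,1\}.
\end{align*}
Draw $N$ codewords independently from $P^n$. Decode to the first message whose codeword fits the output, or arbitrarily if there is none.

In state $s$, the transmitted codeword fits with probability tending to one, by the weak law of large numbers and $\gamma<I(P,W_s)$. Any other codeword $X^n$ is independent of the output. For each fixed $\yt^n$ and each $s'\in\{0,1\}$, we have $\Ex[W_{s'}^n(\yt^n|X^n)]=Q_{s'}^n(\yt^n)$. By Markov's inequality, $X^n$ therefore fits with probability at most $2e^{-n\gamma}$. Thus $\Ex[\eps_s]\le o(1)+2e^{n(R-\gamma)}\to0$.

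Now replace each codeword outside $\Gc_n$ by a fixed element of $\Gc_n$, keeping the decoding map unchanged. This raises $\eps_s$ by at most the fraction of replaced codewords, whose mean is at most $n^{-1/3}$. So $\Ex[\eps_0+\eps_1]\to0$ still holds, and for each $n$ some realization does at least as well as the mean.
\end{proof}

Fix $P$, $u\in(0,1)$, and $R$ as in Lem.~\ref{lem:coding}, and use its codes with the test~\eqref{eq:test}. Consider a codeword of type $t$, and let $\delta=|\tau(t,u)-\tau(P,u)|$. By~\eqref{eq:centered}, $Z_u\ge-n\delta$ wherever the test declares $1$, and $Z_u\le n\delta$ wherever it declares $0$. In either state $s$, therefore, $(s-u)Z_u\le n\delta$ on the error event. Summing~\eqref{eq:identity} over that event gives
\begin{align}
P_\FA(x^n)\le e^{-n(D_0(t,u)-\delta)},\qquad P_\MD(x^n)\le e^{-n(D_1(t,u)-\delta)}. \label{eq:upper}
\end{align}
As $n\to\infty$, we have $t\to P$ uniformly over the codebook, so $\delta\to0$ and $D_s(t,u)\to D_s(P,u)$ uniformly as well. Hence $(R,D_0(P,u),D_1(P,u))$ is achieved by the test~\eqref{eq:test}. Smaller exponents are then achieved too, and $R=J(P)$ follows by taking the closure.

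\subsection{Converse Proof}
The first lemma finds the input distribution, and the second finds the tilt.

\begin{lemma}\label{lem:codeword}
Every code of length $n$ with $N$ messages has a codeword whose type $t$ satisfies
\begin{align*}
nJ(t)\ge(1-\eps_0-\eps_1)\log N-\log2-|\Xc|\log(n+1).
\end{align*}
\end{lemma}

\begin{proof}
For each type $t$, choose a state $\sigma(t)$ with $I(t,W_{\sigma(t)})=J(t)$. Let $X^n=x^n(M)$ and $T=\pi(X^n)$, and generate $\Yt^n$ by sending $X^n$ through $W_{\sigma(T)}^n$. The error probability of each message in this experiment is one of its error probabilities in the two states, and so is at most their sum. The average error is therefore at most $\eps_0+\eps_1$, and
\begin{align*}
(1-\eps_0-\eps_1)\log N-\log2
&\stackrel{(a)}{\le}I(M;\Yt^n)\\
&\stackrel{(b)}{\le}H(T)+I(M;\Yt^n|T)\\
&\stackrel{(c)}{\le}|\Xc|\log(n+1)+n\,\Ex[J(T)].
\end{align*}
Here $(a)$ is Fano's inequality and $(b)$ follows from the chain rule. For $(c)$, there are at most $(n+1)^{|\Xc|}$ types. Given $T=t$, the channel is memoryless and the distributions of $X_1,\dots,X_n$ average to $t$. Concavity of mutual information in the input then gives
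\begin{align*}
I(M;\Yt^n|T=t)\le\sum_{i=1}^nI(X_i;\Yt_i|T=t)\le nI(t,W_{\sigma(t)})=nJ(t).
\end{align*}
Finally, some value $t$ of $T$ has $J(t)\ge\Ex[J(T)]$.
\end{proof}

\begin{lemma}\label{lem:balance}
Assume~\eqref{eq:support}, and let $x^n$ have type $t$. For any detector with $P_\FA(x^n)\le1/2$ and $P_\MD(x^n)\le1/2$, there is a $u\in[0,1]$ such that both
\begin{align*}
P_\FA(x^n)\ge\tfrac14e^{-nD_0(t,u)-2c\sqrt n}\qquad\text{and}\qquad
P_\MD(x^n)\ge\tfrac14e^{-nD_1(t,u)-2c\sqrt n}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Ac_s$ be the set of $y^n$ for which the detector, given $x^n$, does not declare $s$. The sets $\Ac_0$ and $\Ac_1$ are complementary, and the two error probabilities are $\mu_0(\Ac_0)$ and $\mu_1(\Ac_1)$. The continuous function $u\mapsto\mu_u(\Ac_0)$ is at most $1/2$ at $u=0$ and at least $1/2$ at $u=1$. So there is a $u$ with
\begin{align}
\mu_u(\Ac_0)=\mu_u(\Ac_1)=\tfrac12. \label{eq:balance}
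\end{align}
Under $\mu_u$, the variable $L$ is a sum of $n$ independent terms in $[-c,c]$. Chebyshev's inequality gives $\mu_u(|Z_u|>2c\sqrt n)\le1/4$. For both values of $s$, the set $\Ac_s\cap\{|Z_u|\le2c\sqrt n\}$ thus has $\mu_u$-probability at least $1/4$. Summing~\eqref{eq:identity} over this set and using $|s-u|\le1$ proves the claim.
\end{proof}

Let $\Kc$ be the set of tuples satisfying~\eqref{eq:region} for some $P$ and some $u\in[0,1]$. It is closed, by continuity and compactness.

Suppose that $(R,E_\FA,E_\MD)$ is achievable with $E_\FA,E_\MD>0$. From the $n$-th code, take the codeword given by Lem.~\ref{lem:codeword}, and call its type $t_n$. For large $n$, both of its detection errors are at most $1/2$, so Lem.~\ref{lem:balance} supplies a tilt $u_n$. The two lemmas and the definition of achievability give
\begin{align*}
R\le J(t_n)+o(1),\qquad E_\FA\le D_0(t_n,u_n)+o(1),\qquad E_\MD\le D_1(t_n,u_n)+o(1).
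\end{align*}
Since $\Kc$ is closed, the tuple lies in $\Kc$. Every point of $\Rc$ with positive exponents is a limit of such tuples, so it also lies in $\Kc$. Finally, $D_0(P,0)=D_1(P,1)=0$, so positive exponents force $u\in(0,1)$. This completes the proof of Thm.~\ref{thm:fixed}.

\subsection{Example}
\textbf{Binary channel:} Let $Y_i=Sx_i\oplus V_i$, where the $V_i$ are i.i.d.\ Bernoulli with parameter $q\in(0,1/2)$. Take a codeword with an odd number $k$ of ones, and let the detector take a majority vote of the outputs in those $k$ positions. Under $\mu_{1/2}$ these outputs are independent fair bits, so~\eqref{eq:balance} holds at $u=1/2$. At this tilt, $nD_0=nD_1=kd$ with $d=-\frac12\log(4q(1-q))$. Hence $\tau=0$, and the test~\eqref{eq:test} is the majority vote itself. The proof of Lem.~\ref{lem:balance} and~\eqref{eq:upper} give
\begin{align*}
\tfrac14e^{-kd-2c\sqrt n}\le P_\FA(x^n)=P_\MD(x^n)\le e^{-kd},\qquad c=\log\frac{1-q}{q},
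\end{align*}
in agreement with the exponent found in~\cite{JoudehWillems}.

\section{Tradeoff for i.i.d.~States}\label{sec:iid}
A symbolwise rule is a function $\phi:\Xc\times\Yc\to[0,1]$. It declares $\hat S_i=1$ with probability $\phi(x_i,y_i)$. Put
\begin{align*}
F_s(P,\phi)=\sum_{x,y}P(x)\,p_s(y|x)\,\phi(x,y),\qquad s=0,1.
\end{align*}
Assumption~\eqref{eq:support} is not needed in this section.

\begin{theorem}[{Seo and Lim~\cite[Thm.~2]{SeoLim}}]\label{thm:iid}
Let the alphabets be finite. A tuple with $R\ge0$ and $\alpha,\beta\in(0,1)$ belongs to $\Rc_{\rm iid}$ if and only if, for some $P$ and $\phi$,
\begin{align}
R\le I(P,W),\qquad F_0(P,\phi)\le\alpha,\qquad F_1(P,\phi)\ge\beta. \label{eq:iid}
\end{align}
\end{theorem}

\subsection{Proof of Thm.~\ref{thm:iid}}
Lems.~\ref{lem:coding} and~\ref{lem:codeword} concern only the communication channels. We apply them with both channels equal to $W$, so that $J(P)=I(P,W)$.

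\textit{Achievability:} Use the codes of Lem.~\ref{lem:coding} with the rule $\phi$. A codeword of type $t$ has $\bar P_\FA=F_0(t,\phi)$ and $\bar P_\Det=F_1(t,\phi)$, and $t\to P$ uniformly over the codebook. The rate $R=I(P,W)$ again follows by taking the closure.

\textit{Converse:} Given codes achieving $(R,\alpha,\beta)$, let $x^n$ be the codeword of Lem.~\ref{lem:codeword}, of type $t_n$. Given $X^n=x^n$, the outputs $(Y_j)_{j\ne i}$ are independent of $(S_i,Y_i)$. Let $\phi_i(y)$ be the probability that $\hat S_i=1$ when the $i$-th output is set to $y$, averaged over those other outputs and the detector's randomness. By this independence,
\begin{align*}
\Pb[\hat S_i=1\mid X^n=x^n,S_i=s]=\sum_yp_s(y|x_i)\,\phi_i(y),\qquad s=0,1.
\end{align*}
Let $\phi^{(n)}(x,y)$ be the average of $\phi_i(y)$ over the positions $i$ with $x_i=x$, or $0$ if there are none. Averaging the last display over $i$ gives $\bar P_\FA(x^n)=F_0(t_n,\phi^{(n)})$ and $\bar P_\Det(x^n)=F_1(t_n,\phi^{(n)})$. Thus $(t_n,\phi^{(n)})$ satisfies~\eqref{eq:iid} up to $o(1)$ terms. The set of tuples satisfying~\eqref{eq:iid} for some $(P,\phi)$ is closed, by continuity and compactness. It therefore contains $(R,\alpha,\beta)$, and hence all of $\Rc_{\rm iid}$.

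\section{Conclusion}\label{sec:conclusion}
We have given short proofs of the two finite-alphabet tradeoff theorems of Seo and Lim. For a fixed state, the parameters of the region have a direct meaning for any given system: $P$ comes from the type of a codeword selected by Fano's inequality, and $u$ from the tilt at which the detector's two decisions are equally likely. Neither the code nor the detector has to be put in a standard form first. Continuous alphabets, including the Gaussian examples of~\cite{SeoLim}, and the strong converse of~\cite{Ahmadipour} are not treated here.

\end{document}
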